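# Guarding a Subspace in High-Dimensional Space with Signals of Finite Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a target guarding game in $\mathbb R^n$ between one attacker and $N$ strictly faster defenders with individual speeds and capture radii, which may be zero. The initial positions are known. Afterwards, each defender learns the attacker's motion only when a signal, traveling at a speed $c_i$ greater than the attacker's speed $v_A$, reaches its capture ball. The defenders declare deterministic strategies first. For a half-space target with $n\ge N+1$, the value and the barrier are determined exactly, for all such signal speeds, by a convex program in $n+1$ variables. For convex targets and arbitrary $n$ and $N$, the perfect-information value is preserved whenever $1/c_i+1/v_i\le 1/v_A$ for all $i$, where $v_i$ is the speed of the $i$th defender. This condition is sharp. In particular, the known two-defender barrier holds without any instantaneous observation. Below the threshold, closed-form values with point capture are given for one defender and, when $n\ge3$, for a symmetric pair.

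## I. Introduction

Reach-avoid differential games model the protection of a region against an intruder, and go back to Isaacs [2]. Their central object is the barrier, which separates the defender winning subspace (DWS) from the attacker winning subspace (AWS). Yan, Shi and Zhong [1] computed the barrier and the optimal strategies for a half-space of $\mathbb R^n$ guarded by two identical faster defenders with point capture. Their defenders observe the attacker's current position and current input.

The geometric method behind that result now applies widely. Different speeds and capture radii in three dimensions were treated in [3], and more general targets in [4]. Confinement of the attacker to its initial dominance region, or to a neighborhood of it, was studied in [5], [6], and nonconvex payoffs in [7]. Zhao and Ji [8] showed that this region decides the game for any closed target, any dimension and any number of defenders no slower than the attacker. All of these results use instantaneous observation.

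Less is known when information arrives late. Ivanov and Koshkin [9] proved that the value for a convex target is unchanged if the defenders update their headings at intervals shorter than $\min_i r_i/v_i$, where $r_i>0$ are the capture radii. Zhao, Yan, He and Duan [10] solved a planar game with constant delays $\tau_i<r_i/v_A$, in which each defender is idle during its initial delay. Neither condition permits any delay under point capture, which is the setting of [1].

In the game considered here, the delay is the travel time of a signal from the attacker to the defender, as with passive sonar. It is large at long range, vanishes at capture, and depends on the motion of both players. Different defenders therefore know different parts of the attacker's past. Pursuit curves with such a delay, for a prescribed target motion, are discussed in [11].

Three results are obtained. First, for a half-space with $n\ge N+1$, we find the value, the barrier and optimal strategies for every signal speed above $v_A$ (Theorem 1). The same theorem covers affine target subspaces of dimension at least $N$. Second, for convex targets and all $n$ and $N$, we prove that the delay costs nothing if $1/c_i+1/v_i\le1/v_A$ for all $i$, and that this condition cannot be weakened (Theorem 2). This strengthens the barrier and value results of [1] and, for convex targets and strictly faster defenders, the value formula of [8]. Third, we compute the new value below the threshold in two point-capture configurations (Theorem 3). For a half-space with $n\le N$ and signals below the threshold, we obtain only bounds in general.

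The closest work is [10]. Like its authors, we pair the defender's current position with an earlier position of the attacker. Their convexity criterion for Cartesian ovals [10, Lemma 4], applied with the delay set to distance over signal speed, gives the strict form of our inequality. Below the threshold these ovals need not be convex, so we work with convex sets in space-time. Our strategy adapts Petrosjan's parallel pursuit [12], [13], written in the manner of resolving functions [14]. A capture radius is also traded for time in [9]. The dimension argument in Theorem 1 is familiar from exact relaxations of quadratic programs [15].

Section II states the game, and Section III introduces the convex program. Section IV derives the barrier and the strategies. Section V determines the critical signal speed. An example is given in Section VI, and conclusions in Section VII.

## II. Problem Description

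Let $n\ge2$ and let $f:\mathbb R^n\to\mathbb R$ be convex. The target is $\Omega_{\rm tar}=\{f\le0\}$, assumed nonempty, and $\Omega_{\rm play}=\{f>0\}$. The choice $f(z)=z_n$ is called the *half-space game*.

The attacker $P_A$ follows a $v_A$-Lipschitz path $x_A:[0,\infty)\to\mathbb R^n$ from $x_A^0$. Defender $P_{D_i}$, $i=1,\dots,N$, follows a $v_i$-Lipschitz path $x_{D_i}$ from $x_{D_i}^0$. The capture time $t_c\in[0,\infty]$ is the first time at which $\|x_{D_i}-x_A\|\le r_i$ for some $i$, where $r_i\ge0$ and $\|\cdot\|$ is the Euclidean norm.

### A. Information Structure, Strategies and Payoff

All parameters and initial positions are known to every player. The signal emitted by $P_A$ at time $\sigma$ reaches the capture ball of $P_{D_i}$ at time
$$T_i(\sigma)=\inf\Big\{t\ge\sigma:\ \frac{\|x_{D_i}(t)-x_A(\sigma)\|-r_i}{c_i}\le t-\sigma\Big\},\tag{1}$$
with $1/\infty=0$ and $\inf\emptyset=\infty$.

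A *strategy* of $P_{D_i}$ maps attacker paths to defender paths, subject to the following rule. If two attacker paths agree on $[0,\sigma]$, then the two responses agree up to the time $T_i(\sigma)$, computed along either of them. A *team strategy* consists of one strategy for each defender, so no messages are exchanged during play. For $c_i=\infty$ we have $T_i(\sigma)=\sigma$, which is the non-anticipative structure of [1].

The payoff and the value are
$$J=\inf_{0\le t\le t_c}f(x_A(t)),\qquad V=\sup_{\text{team strategies}}\ \inf_{x_A}J.\tag{2}$$
As in [1], the defenders declare their strategies first. We let play continue inside the target so that $V$ carries a sign.

### B. Assumptions and Notations

**Assumption 1.** $x_A^0\in\Omega_{\rm play}$, and $\|x_{D_i}^0-x_A^0\|>r_i$ for all $i$.

**Assumption 2.** $v_i>v_A>0$ and $c_i\in(v_A,\infty]$ for all $i$.

Both assumptions hold throughout. The signals may be slower than the defenders.

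Write $t_+=\max\{t,0\}$, and let $e_n$ be the last coordinate vector. The closed dominance region and the associated value are
$$\mathcal R=\Big\{p:\ \|p-x_{D_i}^0\|\ge\frac{v_i}{v_A}\|p-x_A^0\|+r_i\ \text{ for all }i\Big\},\qquad V_\infty=\min_{\mathcal R}f.\tag{3}$$
The set $\mathcal R$ is compact. In the setting of [1], the barrier is $\{V_\infty=0\}$ and the value on the DWS is $V_\infty$.

### C. Problems

The DWS $\mathcal W_D$ consists of the initial states from which some team strategy always captures $P_A$ before it touches $\Omega_{\rm tar}$. The AWS $\mathcal W_A$ consists of those from which every team strategy is answered by a path reaching $\Omega_{\rm tar}$ strictly before capture. The remaining states form the barrier $\mathcal B$.

**Problem 1** (Game of kind). Determine $\mathcal W_D$, $\mathcal W_A$ and $\mathcal B$. For which signal speeds are they the same as under instantaneous observation?

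**Problem 2** (Game of degree). Compute $V$ and a team strategy attaining it.

## III. Simplification

Rescale time and translate space so that $v_A=1$ and $x_A^0=0$, and put $d_i=x_{D_i}^0$. The half-space game then has $f(z)=a+z_n$, where $a>0$ is the attacker's initial height. The index $i$ is dropped when a single defender is discussed.

A defender moves blindly until the first signal arrives. The time and the possible positions of this event are
$$h(y)=\frac{\|y\|-r}{c},\qquad \mathcal Y=\{y:\ \|y-d\|\le v\,h(y)\}.\tag{4}$$
We call $y\in\mathcal Y$ a *reception point* and abbreviate $h=h(y)$. The set $\mathcal Y$ is closed, contains $d$, and equals $\{d\}$ if $c=\infty$. Every reception point satisfies
$$h\ge0,\qquad \|y\|>h+r.\tag{5}$$
For $c=\infty$ this is Assumption 1. For finite $c$, the equality $h=0$ would force $y=d$ and $\|d\|=r$. Hence $h>0$ and $\|y\|-r=ch>h$.

Let $\mathcal K=\{(q,s)\in\mathbb R^n\times\mathbb R:\|q\|\le s\}$. For $\xi=(q,s)\in\mathbb R^{n+1}$ define
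$$g(\xi;y)=(v^2-1)(s-h)_+^2+2(vr-h)(s-h)+r^2-h^2+2q^{\mathsf T}y-\|y\|^2,\tag{6}$$
$$\psi(\xi)=\max_{y\in\mathcal Y}g(\xi;y).\tag{7}$$
The function $g$ is convex and continuously differentiable in $\xi$. If $\mathcal Y$ is unbounded, then $g=-(c^2-1)h^2+O(h)$ as $\|y\|\to\infty$, uniformly for bounded $\xi$. Thus the maximum in (7) may locally be taken over a compact set, and $\psi$ is finite, convex and continuous.

For $\xi\in\mathcal K$ with $s\ge h$, expanding the squares gives
$$g(\xi;y)=\big(v(s-h)+r\big)^2-\ell(\xi,y)^2,\qquad \ell(\xi,y)=\sqrt{\|q-y\|^2+s^2-\|q\|^2}.\tag{8}$$
To interpret (8), lift $q$ along an additional axis until its distance from the origin is $s$. Then $\ell$ is the distance from $y$ to the lifted point. The sign of $g$ tells whether a defender leaving $y$ at time $h$ can cover that point by time $s$.

The game will be compared with the convex program
$$\widehat V=\min\{f(q):\ (q,s)\in\mathcal K,\ \psi_i(q,s)\le0,\ i=1,\dots,N\}.\tag{9}$$

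## IV. Barrier and Winning Subspaces

### A. Preliminaries

**Lemma 1** (Sign properties). Let $\xi=(q,s)\in\mathcal K$.

(a) If $y\in\mathcal Y$ and $s\le h(y)$, then $g(\xi;y)<0$. In particular, $\psi(0)<0$.

(b) Suppose that $y'\in\mathbb R^n$ and $h'\in[0,s]$ satisfy $h(y')\le h'$, $\|y'-d\|\le vh'$ and $\ell(\xi,y')<v(s-h')+r$. Then $\psi(\xi)>0$.

(c) For $p\in\mathbb R^n$, the number $\psi(p,\|p\|)$ has the same sign as $v\|p\|+r-\|p-d\|$. If both vanish, every maximizer $y$ in (7) lies on the segment $[d,p]$, with $\|y-d\|=vh$ and $h<\|p\|$.

*Proof:* (a) Replace $q^{\mathsf T}y$ in (6) by its upper bound $s\|y\|$. The result is affine in $s\in[0,h]$. Its values at $s=0$ and $s=h$ are $h^2+r^2-\|y\|^2-2vrh$ and $r^2-(\|y\|-h)^2$. Both are negative by (5).

(b) The function $\tau\mapsto h(d+\tau(y'-d))-\tau h'$ is nonnegative at $0$ and nonpositive at $1$. At a zero $\tau$, the point $y=d+\tau(y'-d)$ has $h=\tau h'\le s$. It belongs to $\mathcal Y$ and satisfies $\|y'-y\|\le v(h'-h)$. Since $\ell$ is 1-Lipschitz in $y$, we get $\ell(\xi,y)<v(s-h)+r$. Thus $g(\xi;y)>0$ by (8).

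(c) Put $s=\|p\|$, so that $\ell=\|p-y\|$. Suppose first that $\|p-d\|<vs+r$. Then $s>0$. Choose $h'\in(s/c,s)$ with $\|p-d\|\le vh'+r$, and then $y'\in[d,p]$ with $\|y'-d\|\le vh'$ and $\|p-y'\|\le r$. As $h(y')\le s/c<h'$, part (b) gives $\psi(p,s)>0$.

Suppose next that $\|p-d\|\ge vs+r$. Every $y\in\mathcal Y$ with $h<s$ satisfies
$$\|p-y\|\ge\|p-d\|-\|y-d\|\ge\|p-d\|-vh\ge v(s-h)+r.\tag{10}$$
By (a) and (8), $\psi(p,s)\le0$, with strict inequality if $\|p-d\|>vs+r$.

If $\|p-d\|=vs+r$, then $p\ne0$, and $(1+\varepsilon)p$ falls under the first case for every $\varepsilon>0$ because $v>1$. Continuity gives $\psi(p,s)=0$. A maximizer then has $h<s$ by (a) and gives equality throughout (10). ∎

The feasible set of (9) is closed and contains $0$. It is bounded, since $g(\xi;d)=(v^2-1)s^2+O(s)$ as $s\to\infty$ in $\mathcal K$. Hence the minimum is attained. All points of $\mathcal K$ near $0$ are feasible, and by convexity $f$ takes values below $f(0)$ arbitrarily near $0$. Thus every solution has $s>0$. Likewise, every minimizer in (3) is nonzero.

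The next lemma allows each defender to commit to a single reception point.

**Lemma 2** (Unique reception point). If $\xi\in\mathcal K$ and $\psi(\xi)=0$, then (7) has a unique maximizer $y$. Moreover, $\psi$ is differentiable at $\xi$, with $\nabla\psi(\xi)=\nabla_\xi g(\xi;y)$.

*Proof:* Suppose that $y_1\ne y_2$ are maximizers, so that $c<\infty$, and put $h_j=h(y_j)$. Lemma 1(a) and (8) give $s>h_j$ and
$$\ell_j:=\ell(\xi,y_j)=v(s-h_j)+r>0,\qquad j=1,2.$$
Let $y'=(y_1+y_2)/2$ and $h'=(h_1+h_2)/2$. By convexity, $h(y')\le h'$, $\|y'-d\|\le vh'$ and
$$\ell(\xi,y')\le(\ell_1+\ell_2)/2=v(s-h')+r.$$
Lemma 1(b) forces equality in the last inequality. Therefore the two distinct nonzero vectors $\big(y_j-q,\sqrt{s^2-\|q\|^2}\big)$ are positively proportional. Their common last coordinate must vanish, so $y_j=q+\ell_ju$ for one unit vector $u$, with $\ell_1\ne\ell_2$.

Since $\|y_j\|-r=ch_j$, the convex function
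$$\chi(t)=\|q+tu\|-r-c\Big(s-\frac{t-r}{v}\Big)$$
vanishes at $\ell_1$ and $\ell_2$. But $\chi(0)\le(1-c)s<0$, and a convex function that is negative at $0$ has at most one positive zero. This proves uniqueness.

Danskin's theorem [16, Prop. B.25] now gives the second claim. It states that if $g(\xi;y)$ is jointly continuous, convex and differentiable in $\xi$, and $y$ ranges over a compact set, then $\max_y g$ is differentiable wherever the maximizer is unique, with the gradient given above. ∎

### B. One Defender Versus One Attacker

We first show what a defender can enforce from a given reception point.

**Lemma 3** (Delayed parallel pursuit). For every $y\in\mathcal Y$, the defender has a strategy with the following property. For each attacker path there is a finite $\bar\sigma$ such that $\|x_D(\bar\sigma)-x_A(\bar\sigma)\|\le r$ and
$$g\big((x_A(\sigma),\sigma);y\big)\le0\qquad(0\le\sigma\le\bar\sigma).\tag{11}$$

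*Proof:* Put $k=h-r/v$ and $M=\|y\|+vk$. By (5), $M>0$ and $\|y\|>k$. For $\|w\|\le1$ and $\lambda\ge0$, the concave function $\lambda\mapsto v(1-\lambda k)-\|w-\lambda y\|$ lies between $v-1-\lambda M$ and $v+1-\lambda M$. It therefore has a unique positive zero $\lambda(w)$:
$$\|w-\lambda(w)y\|=v\big(1-\lambda(w)k\big),\qquad \frac{v-1}{M}\le\lambda(w)\le\frac{v+1}{M}.\tag{12}$$
Uniqueness and these bounds make $\lambda(\cdot)$ continuous. Also, $1-\lambda(w)k$ is at least $1$ if $k\le0$, and at least $(\|y\|-k)/M>0$ if $k>0$.

Define
$$\mu(\sigma)=1-\int_0^\sigma\lambda(\dot x_A(\tau))\,d\tau,\qquad t(\sigma)=\sigma+\frac rv+k\mu(\sigma).$$
The function $\mu$ decreases to zero at a time $\bar\sigma\le M/(v-1)$. The function $t$ is continuous and strictly increasing, with $t(0)=h$. The defender moves uniformly from $d$ to $y$ during $[0,h]$, then follows
$$x_D(t(\sigma))=x_A(\sigma)+\mu(\sigma)y,\qquad 0\le\sigma\le\bar\sigma,\tag{13}$$
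and rests afterwards. By (4) and (12), this path is $v$-Lipschitz.

To check the information constraint, note that for $\sigma\le\bar\sigma$,
$$\frac{\|x_D(t(\sigma))-x_A(\sigma)\|-r}{c}=\frac{\mu\|y\|-r}{c}\le\mu h\le\mu h+(1-\mu)\frac rv=t(\sigma)-\sigma.$$
Hence $T(\sigma)\le t(\sigma)$. The defender's path on $[0,t(\sigma)]$ depends only on $x_A|_{[0,\sigma]}$, and its whole path depends only on $x_A|_{[0,\bar\sigma]}$. Thus we have defined a strategy.

Since $x_D(\bar\sigma+r/v)=x_A(\bar\sigma)$, the speed bound gives $\|x_D(\bar\sigma)-x_A(\bar\sigma)\|\le r$.

It remains to prove (11). By (12), the point $\zeta(w)=(q,s)=(w,1)/\lambda(w)\in\mathcal K$ satisfies $\|q-y\|=v(s-h)+r$. Hence $g(\zeta(w);y)\le0$, by Lemma 1(a) if $s\le h$ and by (8) otherwise. Also $g(0;y)<0$. Now
$$(x_A(\sigma),\sigma)=\mu(\sigma)\cdot0+\int_0^\sigma\lambda(\dot x_A)\,\zeta(\dot x_A)\,d\tau,$$
where the weights are nonnegative and have total mass one. Jensen's inequality yields (11). ∎

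Conversely, every strategy determines a reception point that the attacker can exploit.

**Lemma 4** (Straight attacks). For every strategy of the defender there is $y\in\mathcal Y$ with the following property. If $s=\|p\|>0$ and $g((p,s);y)\le0$, then the path $x_A(t)=tp/s$ is not captured by this defender before time $s$.

*Proof:* All attacker paths agree at time $0$. Thus $H=T(0)$ and the defender's path up to time $H$ do not depend on the attacker's path. For $t<H$ we have $\|x_D(t)\|-r>ct\ge\|x_A(t)\|$, so no capture occurs before $H$. If $H=\infty$, any $y\in\mathcal Y$ will do.

Otherwise take $y=x_D(H)$. By continuity $h(y)=H$, and so $y\in\mathcal Y$. A capture at a time $t\in[H,s)$ would give
$$\|p-y\|\le(s-t)+r+v(t-H)<v(s-H)+r.$$
By (8), this contradicts $g((p,s);y)\le0$. ∎

### C. $N$ Defenders Versus One Attacker

**Theorem 1** (Value, barrier and optimal strategies). Suppose that Assumptions 1 and 2 hold. Let $\xi^*=(q^*,s^*)$ solve (9), and let $y_i^*$ maximize $g_i(\xi^*;\cdot)$ over $\mathcal Y_i$.

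(a) (Any dimension). $\widehat V\le V\le V_\infty$. If each $P_{D_i}$ uses the strategy of Lemma 3 with $y_i^*$, then every attacker path is captured in finite time and has $J\ge\widehat V$.

(b) (High dimension). Suppose that $f$ is invariant under translations along a linear subspace $L$ with $\dim L\ge N$. Then every team strategy is answered by a straight path with $J\le\widehat V$. Consequently,
$$V=\widehat V,\qquad \mathcal W_D=\{\widehat V>0\}.$$
This applies to the half-space game whenever $n\ge N+1$, and in that case also
$$\mathcal B=\{\widehat V=0\},\qquad \mathcal W_A=\{\widehat V<0\}.$$

*Proof:* (a) Let $p$ minimize $f$ over $\mathcal R$, and let $P_A$ run toward $p$ at full speed. A capture by $P_{D_i}$ at a time $t<\|p\|$ would give
$$\|p-d_i\|\le\|p\|-t+r_i+v_it<v_i\|p\|+r_i,$$
contrary to $p\in\mathcal R$. Hence $V\le V_\infty$.

Under the stated strategies, Lemma 3 gives $t_c<\infty$. For $\sigma\le t_c$, it also shows that the point $(x_A(\sigma),\sigma)\in\mathcal K$ satisfies $g_i(\cdot\,;y_i^*)\le0$ for all $i$. It therefore suffices to prove that every such point $\xi=(q,s)\in\mathcal K$ has $f(q)\ge\widehat V$.

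Suppose that $f(q)<\widehat V$. Since $g_i(0;y_i^*)<0$, we may shrink $\xi$ slightly toward $0$ and assume that $g_i(\xi;y_i^*)<0$ for all $i$. If $\psi_i(\xi^*)=0$, then Lemma 2 and the convexity of $g_i$ give
$$\nabla\psi_i(\xi^*)^{\mathsf T}(\xi-\xi^*)\le g_i(\xi;y_i^*)-g_i(\xi^*;y_i^*)<0.$$
The other functions $\psi_i$ are negative near $\xi^*$. Hence $\xi^*+\varepsilon(\xi-\xi^*)$ is feasible for small $\varepsilon>0$. Its cost is below $\widehat V$ by the convexity of $f$, a contradiction.

(b) Fix a team strategy, and let $y_1,\dots,y_N$ be the points supplied by Lemma 4. Since $\dim L\ge N$, there is a nonzero $z\in L$ orthogonal to $y_1,\dots,y_{N-1}$. Choose its sign so that $z^{\mathsf T}y_N\le0$. Since $\|q^*\|\le s^*$, there is $\tau\ge0$ such that $p=q^*+\tau z$ has norm $s^*$. Then $f(p)=\widehat V$, and (6) gives
$$g_i((p,s^*);y_i)=g_i(\xi^*;y_i)+2\tau z^{\mathsf T}y_i\le\psi_i(\xi^*)\le0$$
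for all $i$. By Lemma 4, the straight path reaches $p$ no later than capture. Together with (a), this proves $V=\widehat V$ and $\mathcal W_D=\{\widehat V>0\}$.

In the half-space game, take $L=e_n^\perp$. If $\widehat V<0$, the path just constructed enters the target strictly before capture. If $\widehat V=0$, no path does so against the strategies in (a). Otherwise it could be continued downward for a short time without capture, giving $J<0$. ∎

**Remark 1.** Part (b) also applies when $f$ is the distance to an affine subspace of dimension at least $N$. The payoff used in [1] is the attacker's height at capture. This height is at least $J$, and it equals $J$ on the descending rays used above. The values we find on the DWS of the half-space game are therefore also the values for that payoff.

## V. Critical Signal Speed

We now decide when the delay changes the value. Let $p$ minimize $f$ over $\mathcal R$, and put
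$$s=\|p\|,\qquad I=\{i:\ \|p-d_i\|=v_is+r_i\}.$$
By Lemma 1(c), $\psi_i(p,s)$ is zero for $i\in I$ and negative otherwise. For $i\in I$, Lemmas 1(c) and 2 show that the maximizer $y_i$ is the point where $P_{D_i}$ first receives a signal while running toward $p$. Let $h_i<s$ be the time of that event. Differentiating (6) gives
$$\frac{\partial\psi_i}{\partial s}(p,s)=2\kappa_i,\qquad \kappa_i=(v_i^2-1)s-v_i^2h_i+v_ir_i.\tag{14}$$

**Lemma 5** (Classification conditions).

(a) If $\kappa_i\ge0$ for all $i\in I$, then $\widehat V=V=V_\infty$.

(b) If $\kappa_i<0$ for all $i\in I$ and $p$ does not minimize $f$ on $\mathbb R^n$, then $\widehat V<V_\infty$.

*Proof:* (a) Suppose that $(q,s')$ is feasible for (9) and $f(q)<f(p)$. After shrinking this point toward $0$, we may assume that $\psi_i(q,s')<0$ for all $i$.

Let $p_\varepsilon=p+\varepsilon(q-p)$ and $s''=p^{\mathsf T}q/s\le s'$. At $\varepsilon=0$, the curve $(p_\varepsilon,\|p_\varepsilon\|)$ has velocity $(q-p,s''-s)$. For $i\in I$, the derivative of $\psi_i$ along it is
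$$\nabla\psi_i(p,s)^{\mathsf T}(q-p,s'-s)+2\kappa_i(s''-s')\le\psi_i(q,s')<0.$$
Thus $\psi_i(p_\varepsilon,\|p_\varepsilon\|)<0$ for all $i$ and small $\varepsilon>0$. Lemma 1(c) gives $p_\varepsilon\in\mathcal R$, although $f(p_\varepsilon)<f(p)$. This contradiction shows that $\widehat V\ge V_\infty$, and Theorem 1(a) gives equality.

(b) By (14), the point $(p,s+\varepsilon)$ is interior to the feasible set for small $\varepsilon>0$. The convex function $f$ takes values below $f(p)$ arbitrarily near $p$. ∎

**Theorem 2** (Sharp threshold). Suppose that Assumptions 1 and 2 hold, with any $n\ge2$ and $N\ge1$. In the original units, consider the condition
$$\frac1{c_i}+\frac1{v_i}\le\frac1{v_A},\qquad i=1,\dots,N.\tag{15}$$

(a) If (15) holds, then $V=V_\infty$ for every convex $f$ as in Section II and every initial state. A saddle point is obtained as follows. The attacker runs toward $p$. Each defender in $I$ runs toward $p$ until its first signal arrives, and then follows (13). The other defenders use any strategy from Lemma 3. In the half-space game, $\mathcal W_D$, $\mathcal B$ and $\mathcal W_A$ are given by $V_\infty>0$, $V_\infty=0$ and $V_\infty<0$.

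(b) If the speeds violate (15) for some $i$, then for any capture radii the half-space game has an initial state with $V<0<V_\infty$.

*Proof:* (a) Fix $i\in I$ and drop the index. If $c=\infty$, then $h=0$ and $\kappa>0$. Otherwise,
$$ch+r=\|y\|\le\|p\|+\|p-y\|=s+v(s-h)+r,$$
so $(v+1)s\ge(c+v)h$. Substituting this into (14) gives
$$\kappa\ge\big((v-1)c-v\big)h+vr.\tag{16}$$
With $v_A=1$, condition (15) reads $(v-1)c\ge v$. Hence $\kappa\ge0$, and Lemma 5(a) applies.

The point $(p,s)$ therefore solves (9). The strategies come from the proof of Theorem 1(a), whose lower bound uses only the defenders with $\psi_i(\xi^*)=0$. The winning subspaces follow as in the last paragraph of the proof of Theorem 1.

(b) Let $P_{D_1}$ violate (15). Consider it alone at $d=-\rho e_n$, with $\rho>r$. Every point $z\in\mathcal R$ satisfies $\|z+(\rho-r)e_n\|\ge v\|z\|$. This inequality defines a ball centered on the vertical axis, whose lowest point is $-se_n$ with $s=(\rho-r)/(v+1)$. That point lies in $\mathcal R$ with equality in (3), so $p=-se_n$ and $I=\{1\}$.

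Here $h=(\rho-r)/(c+v)$, and (16) is an equality. Thus $\kappa<0$ for large $\rho$. By Lemma 5(b), the one-defender program has a value $\widehat V_1<V_\infty$. By Theorem 1(b) with $N=1$, the attacker can answer every strategy of $P_{D_1}$ by reaching the level $f=\widehat V_1$ at a fixed time $s^*$.

Place each remaining defender at a distance greater than $r_i+(v_i+1)\max\{s,s^*\}$ from the origin. These defenders do not change $V_\infty$ and cannot capture by time $s^*$. Hence $V\le\widehat V_1<V_\infty=a-s$. The difference $V_\infty-\widehat V_1$ does not depend on $a$, so we may take $a$ slightly larger than $s$ to obtain $V<0<V_\infty$. ∎

**Remark 2.** With the speed ratio $\alpha=v_A/v_D$ and a common signal speed $c$, the winning subspaces of [1, Theorem 1] are correct for all initial configurations if and only if
$$c\ge\frac{v_A}{1-\alpha}.$$
The attacker and the defenders in $I$ move at full speed until capture in Theorem 2(a). The constant-speed convention of [1] thus makes no difference to this conclusion.

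For point capture, the sign of $\kappa_i$ has a geometric form. The $i$th inequality in (3) then defines the Apollonius ball with center and radius
$$\theta_i=-\frac{d_i}{v_i^2-1},\qquad \delta_i=\frac{v_i\|d_i\|}{v_i^2-1}.$$
In parts (b) and (c) below, $v$ and $c<\infty$ are common to the defenders, and
$$m=-e_n,\qquad \rho=\|d_1\|,\qquad \eta=m^{\mathsf T}d_1,\qquad \beta=\frac{v^2}{v^2-1},\qquad \gamma=\frac{c^2+\beta}{2c}.$$
Thus $\eta$ is the initial depth of $P_{D_1}$ below the attacker.

**Theorem 3** (Explicit values). Consider the half-space game under Assumptions 1 and 2, with $v_A=1$ and all $r_i=0$.

(a) If $c_is\ge\delta_i$ for all $i\in I$, then $V=V_\infty$. If $c_is<\delta_i$ for all $i\in I$ and $n\ge N+1$, then $V<V_\infty$.

(b) (One defender). If $N=1$, then
$$V=\begin{cases}a-\dfrac{v\rho-\eta}{v^2-1},& c^2\big((v^2+1)\rho-2v\eta\big)\ge v^2\rho,\\[3mm] a-\dfrac{\gamma\rho^2}{c\eta+\sqrt{c^2\eta^2-(c^2-v^2)\rho^2}},&\text{otherwise.}\end{cases}$$

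(c) (Two symmetric defenders). Let $N=2$ and $n\ge3$, and let $d_2$ be obtained from $d_1$ by changing the signs of the first $n-1$ coordinates. Then
$$s=\frac{\rho^2}{\eta+\sqrt{\eta^2+(v^2-1)\rho^2}},\qquad V=\begin{cases}a-s,& cs\ge\delta_1,\\[1mm] a-\dfrac{\gamma\rho^2}{c\eta+v\rho},& cs<\delta_1.\end{cases}$$

*Proof:* (a) Fix $i\in I$ and drop the index. If $c=\infty$, then $\kappa>0$. Otherwise let $y(t)=d+(t/s)(p-d)$. The convex function $\|y(t)\|-ct$ is positive at $0$ and negative at $s$, so its only zero in $[0,s]$ is $h$.

At $t_0=(1-v^{-2})s$ we have $y(t_0)=(1-v^{-2})(p-\theta)$, so the function takes the value $(1-v^{-2})(\delta-cs)$. Since $\kappa=v^2(t_0-h)$, the sign of $\kappa$ is that of $cs-\delta$. Now apply Lemma 5 and Theorem 1(b).

For (b) and (c), we first locate $p$. In (b), $p=\theta_1+\delta_1m=(v\rho m-d_1)/(v^2-1)$, and the displayed condition is $cs\ge\delta_1$. In (c), symmetry and convexity allow us to take $p=sm$. Then $I=\{1,2\}$, and $\|sm-d_1\|=vs$ gives the formula for $s$. Part (a) settles both cases when $cs\ge\delta_1$.

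Suppose that $cs<\delta_1$. Then $V=\widehat V=a-W<V_\infty$, where $W=m^{\mathsf T}q^*>0$. We must have $\|q^*\|<s^*$, since otherwise Lemma 1(c) would place $q^*$ in $\mathcal R$. Program (9) has strictly feasible points, so Lemma 2 and the Lagrange multiplier rule give
$$(m,0)=\sum_i\nu_i\Big(2y_i^*,\ \frac{\partial g_i}{\partial s}(\xi^*;y_i^*)\Big),\qquad \nu_i\ge0,\tag{17}$$
where the sum runs over the indices with $\psi_i(\xi^*)=0$. In addition, minimizing (6) over its time variable shows that
$$g(\xi^*;y)\ge2q^{*\mathsf T}y-(c^2+\beta)h^2,\tag{18}$$
with equality exactly when $\partial g/\partial s=0$, that is, when $s^*=\beta h$.

(b) By (17), $y^*=chm$ with $h=h(y^*)$, and equality holds in (18) at $y^*$. Since $g(\xi^*;y^*)=0$, we get $W=\gamma h$. For any reception point $ch'm$ with $h'>0$, feasibility and (18) give $W\le\gamma h'$. Hence $h$ is the least $h'>0$ with $\|ch'm-d_1\|\le vh'$. Equivalently, $1/h$ is the larger root of
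$$\rho^2u^2-2c\eta u+c^2-v^2=0.$$
This gives the stated formula.

(c) By symmetry and convexity, take $q^*=Wm$. Both constraints $\psi_i\le0$ are then active, and the unique maximizers $y_1^*,y_2^*$ are mirror images. Their time derivatives in (17) are equal, and so both vanish. By (18),
$$W\,\frac{m^{\mathsf T}y}{\|y\|^2}\le\frac\gamma c\qquad(y\in\mathcal Y_1),$$
with equality at $y_1^*$. The identity
$$\Big\|\frac y{\|y\|^2}-\frac{d_1}{\rho^2}\Big\|=\frac{\|y-d_1\|}{\rho\|y\|}$$
shows that $y\mapsto y/\|y\|^2$ maps $\mathcal Y_1$ onto the nonzero points of the closed ball with center $d_1/\rho^2$ and radius $v/(c\rho)$. Therefore $\gamma/(cW)=\eta/\rho^2+v/(c\rho)$, as claimed. ∎

**Remark 3.** When $V<V_\infty$, the attacker's reply must depend on the declared strategies. Indeed, for a fixed attacker path, the optimal responses under instantaneous observation can be declared in advance as constant strategies, and they achieve $J\ge V_\infty$. Thus $V$ is the level that the defenders can guarantee with certainty, and it is not a saddle-point value in this case. Randomized strategies are not considered here.

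## VI. Three-Dimensional Illustrative Example

Take $n=3$, the target $\{z_3\le0\}$, $v_A=1$ and two defenders with point capture.

### A. An unchanged barrier

The example in [1] has $\alpha=0.5$, so its critical signal speed is $2$, which is the defenders' own speed. By Theorem 2, its barrier remains exact for signals that are merely as fast as the defenders.

### B. A change of winner

Let $v_1=v_2=5/4$, so that the critical signal speed is $5$. In the original coordinates, take $x_A^0=(0,0,2.8)^{\mathsf T}$ and place the defenders at $(\pm3,0,-1.2)^{\mathsf T}$. Theorem 3(c) applies with
$$\rho=5,\qquad \eta=4,\qquad \delta_1=\frac{100}9,\qquad s=\frac{100}{16+\sqrt{481}}.$$
Hence $V_\infty\approx0.164$, and the defenders win under instantaneous observation. They keep this value exactly when $c\ge(16+\sqrt{481})/9\approx4.21$.

For $c=2$ we have $\gamma=61/36$ and
$$V=2.8-\frac{1525}{513}\approx-0.173,$$
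so the same state lies in the AWS. The best reception points are approximately $(\pm1.255,0,-0.180)^{\mathsf T}$. The attacker answers by running toward approximately $(0,3.367,-0.173)^{\mathsf T}$. This path leaves the plane containing the three initial positions, whereas the optimal path under instantaneous observation is vertical.

## VII. Conclusion

For strictly faster defenders, known initial positions and signals faster than the attacker, the half-space guarding game has been solved when $n\ge N+1$. Each defender runs to a reception point obtained from a convex program, and then applies parallel pursuit to the attacker's delayed position. For convex targets in any dimension, the perfect-information value is preserved under the sharp condition $1/c_i+1/v_i\le1/v_A$.

When this condition fails and $n\le N$, the half-space game is covered only by the bounds $\widehat V\le V\le V_\infty$ and the equality criteria of Lemma 5(a) and Theorem 3(a). Its exact value in that range, which includes two defenders in the plane, is not determined here.

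## References

[1] R. Yan, Z. Shi, and Y. Zhong, "Guarding a subspace in high-dimensional space with two defenders and one attacker," arXiv:1904.01113, 2019.

[2] R. Isaacs, *Differential Games*. New York: Wiley, 1965.

[3] R. Yan, X. Duan, Z. Shi, Y. Zhong, and F. Bullo, "Matching-based capture strategies for 3D heterogeneous multiplayer reach-avoid differential games," *Automatica*, vol. 140, 110207, 2022.

[4] Y. Lee and E. Bakolas, "Guarding a target set from a single attacker in the Euclidean space," arXiv:2109.07075, 2021.

[5] M. Dorothy, D. Maity, D. Shishika, and A. Von Moll, "One Apollonius circle is enough for many pursuit-evasion games," *Automatica*, vol. 163, 2024.

[6] W. Huang, L. Liang, N. Xu, and F. Deng, "Dominance regions of pursuit-evasion games in non-anticipative information patterns," arXiv:2502.02932, 2025.

[7] W. Huang, L. Liang, N. Xu, and F. Deng, "Value of multi-pursuer single-evader pursuit-evasion game with terminal cost of evader's position: Relaxation of convexity condition," arXiv:2510.27271, 2025.

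[8] T. Zhao and Z. Ji, "Helly numbers of reach-avoid games," arXiv:2612.25999, 2026.

[9] S. Ivanov and E. Koshkin, "Discrete-time optimal pursuit in reach-avoid games," arXiv:2612.07371, 2026.

[10] Z. Zhao, R. Yan, J. He, and X. Duan, "Multiplayer reach-avoid differential games with defender-side information delay," arXiv:2606.24542, 2026.

[11] T. Azevedo and A. Pelluso, "Space pirates: A pursuit curve problem involving retarded time," arXiv:2206.14859, 2022.

[12] L. A. Petrosjan, *Differential Games of Pursuit*. World Scientific, 1993.

[13] A. A. Azamov and B. T. Samatov, "The Π-strategy: Analogies and applications," *Contributions to Game Theory and Management*, vol. 4, pp. 33–46, 2011.

[14] A. A. Chikrii, *Conflict-Controlled Processes*. Kluwer, 1997.

[15] A. Beck, "On the convexity of a class of quadratic mappings and its application to the problem of finding the smallest ball enclosing a given intersection of balls," *Journal of Global Optimization*, vol. 39, pp. 113–126, 2007.

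[16] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed. Athena Scientific, 1999.
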